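# Trading Time for Energy: Fundamental limits of targeted exploration under sub-Gaussian disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the input energy required for targeted exploration depends on the exploration time $T$. We consider fully measured linear systems from a compact prior set of stable and controllable models. The disturbances are conditionally sub-Gaussian with proxy variance $\sigma^2$, and their covariance has no lower bound. Suppose that the prior set has an interior point and that $T$ exceeds a length fixed by the dimensions. As the main result, the least energy that guarantees the characteristic polynomial to a small accuracy $\Delta$ with probability $1-\delta\ge 7/8$ is

$$\sigma^2\min\Big\{\frac{\ell}{\Delta^2},\ \frac{\ell^2}{T\Delta^4}\Big(1+\Delta^2\log_+\frac T\ell\Big)\Big\},\qquad \ell=\log\frac1\delta,$$

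up to constants that depend only on the prior set. Hence, the poles can be identified to any accuracy with arbitrarily little total energy. The lower bound holds for all feedback strategies and estimators, and a random binary input attains it. For general continuous targets, we characterize the energy that remains necessary as $T\to\infty$ in terms of invariant subspaces.

## I. Introduction

Experiment design asks for the cheapest experiment that yields a model of prescribed accuracy [2], [3]. Finite-sample versions of this question build on error bounds for least squares [4], [5] and have led to active input design with matching lower bounds [6], [7]. In these works, the disturbance has a fixed law and contributes to the excitation. Self-normalized bounds [8], [9] require much less, namely a conditionally sub-Gaussian disturbance. Such a disturbance may be intermittent, depend on the state, stay in a subspace, or vanish.

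Venkatasubramanian, Köhler and Allgöwer [1] use this disturbance model to design exploration inputs with a priori guarantees. They study numerically how the required energy varies with the exploration time. Their condition is only sufficient, so it leaves open how much energy is needed and whether a longer experiment can replace it.

In this paper, we answer both questions, up to constants, for compact prior sets of stable and controllable systems.

1. For prior sets with interior, we determine the minimal energy for the characteristic polynomial, jointly in time, accuracy and confidence (Theorem 2). It follows the classical law $\sigma^2\ell/\Delta^2$ until $T$ is of order $\ell/\Delta^2$, and then it decays to zero.
2. For any continuous target, the energy that time cannot replace is determined by *masked pairs*. These are two models that agree on an invariant subspace and on the quotient by that subspace (Theorem 3).
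3. A smooth target obeys the classical law at every horizon if its gradient is not explained by the poles at some interior model with distinct poles. In dimension two, we require these poles to be real (Theorem 4).

A heuristic explains the first result. Let the input have a small amplitude $\varepsilon$, and suppose that one mode receives a total disturbance energy $G$. This excitation provides information of order $G/\sigma^2$ about the pole. Correlating the mode with the input provides information of order $(T\varepsilon)^2/G$. The disturbance cannot make both terms small, since their sum is at least $2T\varepsilon/\sigma$. The accuracy is therefore governed by $T\varepsilon$, whereas the energy is only of order $T\varepsilon^2$. The difficulty is that the modes are unknown, that poles may coincide, and that the disturbance can move between directions in response to the data.

*Outline:* Section II states the problem, and Section III collects known tools. Section IV derives sufficient conditions for exploration, and Section V derives necessary conditions. Section VI combines them into the main results. Section VII contains examples.

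*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the maximum norm is $\|\cdot\|_\infty$. We write $\log_+=\max\{\log,0\}$. The symbols $c,C$ denote positive constants that depend only on the prior set, including its dimensions. They may change from line to line.

## II. Problem Statement

Consider the system

$$x_{k+1}=A_{\rm tr}x_k+B_{\rm tr}u_k+w_k,\qquad x_0=0,\tag{1}$$

with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. We write $\theta=[A,B]$ and $\phi_k=[x_k^\top,u_k^\top]^\top$.

An *exploration strategy* draws $u_k$ from a distribution that may depend on $x_0,u_0,\dots,x_k$. Afterwards, $w_k$ is drawn from a distribution that may depend on the history $\mathcal F_k=\sigma(x_0,u_0,\dots,x_k,u_k)$.

**Assumption 1.** For a known $\sigma>0$ and all $k$ and $\lambda\in\mathbb R^n$,

$$\mathbb E[\exp(\lambda^\top w_k)\mid\mathcal F_k]\le\exp(\sigma^2\|\lambda\|^2/2).$$

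**Assumption 2.** The parameter $\theta_{\rm tr}$ lies in a known compact set $\Theta_0$. For every $[A,B]\in\Theta_0$, the matrix $A$ is Schur stable and $(A,B)$ is controllable.

Assumption 1 is the disturbance model of [1]. By compactness,

$$K:=\sup_{\Theta_0}\ \max\{1,\|B\|\}\sum_{k\ge0}\|A^k\|<\infty,$$

and $\mathcal C=[B,AB,\dots,A^{n-1}B]$ satisfies $\mathcal C\mathcal C^\top\succeq cI$ on $\Theta_0$.

*Exploration goal:* The user chooses a continuous target $f:\Theta_0\to\mathbb R^d$, an accuracy $\Delta>0$ and a level $\delta\in(0,1/8]$. After $T$ steps, an estimate $\hat f$ must satisfy

$$\mathbb P\big[\|\hat f-f(\theta_{\rm tr})\|_\infty\le\Delta\big]\ge1-\delta\tag{2}$$

for every $\theta_{\rm tr}\in\Theta_0$ and every disturbance that obeys Assumption 1.

A strategy has *energy* $E$ if $\sum_{k<T}\|u_k\|^2\le E$ on every trajectory. We denote by $E^\star(T,\Delta,\delta)$ the infimum of the energies at which some strategy and some estimator achieve (2).

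Assumptions 1 and 2 hold throughout, and $\ell=\log(1/\delta)$. Dividing all signals by $\sigma$ does not change $\theta_{\rm tr}$, so we set $\sigma=1$ in the algorithm and in the proofs.

## III. Preliminaries: Concentration, testing and short experiments

We use four known facts.

**(P1)** Suppose that $Y\in\mathbb R^d$ satisfies $\mathbb Ee^{\lambda^\top Y}\le e^{s^2\|\lambda\|^2/2}$ for all $\lambda$. Averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{\|Y\|^2/(4s^2)}\le2^{d/2}$. Hence $\|Y\|^2\le4s^2(d+t)$ with probability at least $1-e^{-t}$.

**(P2)** For probability measures $\mathbb P,\mathbb P'$ and any event $\mathcal A$, we have $\mathbb P[\mathcal A^c]+\mathbb P'[\mathcal A]\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [10].

**(P3)** A centered Bernoulli($p$) variable has proxy variance $(1-2p)/(2\log\frac{1-p}{p})$ [11]. This is at most $1/(2\log(1/\bar p))$, where $\bar p=\min\{p,1-p\}$.

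**(P4)** Let $H=MO$ be a polar decomposition of a square matrix, with $M\succeq0$ and $O$ orthogonal. Then $O$ is a closest orthogonal matrix to $H$ in the Frobenius norm [12].

A *random binary input* of amplitude $\varepsilon$ draws each $u_k$ uniformly from $\{-\varepsilon,\varepsilon\}^m$, independently of the past. For $\varepsilon\le\sigma$, iterated conditioning shows that the stacked inputs and disturbances satisfy (P1) with $s=\sigma$. Therefore, any stack of distinct states, after subtracting the free response, satisfies (P1) with $s^2=2K^2\sigma^2$.

The classical energy level is attained by a short experiment of length $T_0:=n+m(n+1)$.

**Lemma 1.** For $r\in(0,1]$, there is a deterministic input of length $T_0$ and energy at most $C\sigma^2\ell/r^2$ for which least squares gives $\|\hat\theta-\theta_{\rm tr}\|\le r$ with probability at least $1-\delta$. It may be applied at time zero or after a random binary input of amplitude at most $\sigma$.

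The proof is in Appendix I.

## IV. Sufficient conditions for targeted exploration

We first describe the ambiguity that a weak input leaves. We then construct an estimator that removes all other ambiguity.

### A. Masked pairs

**Definition 1.** Two models $\theta,\theta'$ are *masked* if there is a subspace $\mathcal V$ with

$$A\mathcal V\subseteq\mathcal V,\qquad (A-A')\mathcal V=\{0\},\qquad \operatorname{range}(\theta-\theta')\subseteq\mathcal V.$$

They are *$\eta$-masked* if there is an orthogonal projector $P$ such that, for $j=1,\dots,n$,

$$\max\big\{\|(A^j-A'^j)P\|,\ \|(I-P)(A^j-A'^j)\|,\ \|(I-P)(B-B')\|\big\}\le\eta.\tag{3}$$

A disturbance confined to $\mathcal V$ covers the difference between two masked models without exciting it.

**Lemma 2.** A $0$-masked pair is masked. For an $\eta$-masked pair in $\Theta_0$, the coefficients of the characteristic polynomials differ by at most $C\eta$.

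*Proof.* For $\eta=0$, let $\mathcal V=\sum_{j<n}A^j\operatorname{range}P$. This subspace is $A$-invariant and contains $\operatorname{range}(\theta-\theta')$. For $v\in\operatorname{range}P$ and $j<n$, we have $A'A^jv=A'^{j+1}v=A^{j+1}v$. Thus $A=A'$ on $\mathcal V$.

For general $\eta$, apply $\operatorname{tr}D=\operatorname{tr}(DP)+\operatorname{tr}((I-P)D)$ to $D=A^j-A'^j$. This gives $|\operatorname{tr}D|\le2n\eta$. By Newton's identities, the coefficients are polynomials in $\operatorname{tr}A,\dots,\operatorname{tr}A^n$, and polynomials are Lipschitz on bounded sets. ∎

### B. Exploration strategy and estimator

We apply a random binary input of amplitude $\varepsilon\le1$. Consider a *segment* of $N$ blocks, each of length $3n$, with time counted from the start of the segment. For block $b\in\{0,\dots,N-1\}$, set $t=3nb$ and

$$\xi_{b,i}=x_{t+n+i}\quad(0\le i\le2n),\qquad \nu_b=\varepsilon^{-1}[u_{t+n-1}^\top,\dots,u_t^\top]^\top .$$

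Fix an excitation threshold $G>0$. Let $\tilde\xi_{b,i}=\xi_{b,i}$ if $\|\xi_{b,i}\|^2\le G/(n+1)$, and $\tilde\xi_{b,i}=0$ otherwise. The matrix $X_b=[\tilde\xi_{b,0},\dots,\tilde\xi_{b,n}]$ then satisfies $\|X_b\|^2\le G$.

The estimator splits the identity as $I=M_b+L_b$. The response of the system on $M_b$ can be read from past data, while the signal seen through $L_b$ has little energy. Starting from $H_0=0$, let $H_b=M_bO_b$ be a measurably chosen polar decomposition, and set

$$L_b=I-M_b,\qquad \Gamma_b=G^{-1}X_b^\top L_bO_b,\qquad H_{b+1}=H_b+X_b\Gamma_b.\tag{4}$$

**Lemma 3.** For every data sequence,

$$\|L_b\|_F^2\le n,\qquad \sum_b\|L_bX_b\|_F^2\le nG,\qquad \sum_b\|\Gamma_b\|_F^2\le n/G.$$

*Proof.* We have $O_b-H_{b+1}=(I-G^{-1}X_bX_b^\top)L_bO_b$. Moreover, $(I-S)^2\preceq I-S$ whenever $0\preceq S\preceq I$. By (P4) and the symmetry of $L_b$,

$$\|L_{b+1}\|_F^2\le\|O_b-H_{b+1}\|_F^2\le\|L_b\|_F^2-G^{-1}\|L_bX_b\|_F^2 .$$

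Sum over $b$, and use $L_0=I$ and $\|\Gamma_b\|_F=\|L_bX_b\|_F/G$. ∎

These bounds do not depend on $N$, which is what makes the final rate sharp.

Algorithm 1 completes the estimator. It uses $a=\max_{j\le n}\sup_{\Theta_0}\|A^j\|_F$, a constant $\kappa$, the average $\langle W_b\rangle=N^{-1}\sum_bW_b$, and the linear maps $S_b(Z)=L_bZM_b\tilde\xi_{b,0}$ with adjoints $S_b^*$.

---

**Algorithm 1** Estimation from one segment. All steps are carried out for $j=1,\dots,n$.

1. Set $Q_{0,j}=\tilde Z_{0,j}=0$.
2. For $b=0,\dots,N-1$, run (4) and do the following.
   - Set $Y_{b,j}=Q_{b,j}O_b^\top$ and
   $$\mathcal Z_{b,j}=\{Z:\ \|Z\|_F\le a,\ \|ZM_b-Y_{b,j}\|_F\le\kappa G^{-1/2}\}.$$
   - Let $Z_{b,j}$ be the Frobenius projection of $\tilde Z_{b,j}$ onto $\mathcal Z_{b,j}$, or zero if this set is empty.
   - Update
   $$Q_{b+1,j}=Q_{b,j}+[\xi_{b,j},\dots,\xi_{b,j+n}]\Gamma_b,\qquad \tilde Z_{b+1,j}=Z_{b,j}-\frac{S_b^*S_b(Z_{b,j})}{2nG}.$$
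3. Let $\hat A_j$ minimize $\max_b\|FM_b-Y_{b,j}\|_F+\|R_j(F)\|_F$ over $\|F\|_F\le a$, where
$$R_j(F)=\varepsilon^{-1}\big\langle L_b(\xi_{b,j}-Z_{b,j}M_b\xi_{b,0}-FL_b\xi_{b,0})\nu_b^\top\big\rangle .$$
4. Let $\hat B$ minimize $\|\langle L_b\rangle F-\varepsilon^{-2}\langle L_b\xi_{b,0}u_{3nb+n-1}^\top\rangle\|_F$ over $F$.
5. Let $P$ be the spectral projector of $\langle M_b\rangle$ for the eigenvalues that are at least $1/2$.

---

Here $Y_{b,j}$ estimates $A_{\rm tr}^jM_b$ from the excitation in the data. Step 3 is an instrumental-variable fit with the input as instrument. The matrix $Z_{b,j}$ subtracts the strongly excited part of the state while keeping the energy of the residual small.

**Proposition 1.** There are constants $\kappa,C_1,C$, depending only on $\Theta_0$, with the following property. Let $\varepsilon\le1$ and $G\ge C_1\log(eN)$, and suppose that the segment starts from a state with $\|x\|^2\le G$. Conditionally on the past, with probability at least $9/10$,

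$$\max_{j\le n}\big\{\|(\hat A_j-A_{\rm tr}^j)P\|,\ \|(I-P)(\hat A_j-A_{\rm tr}^j)\|,\ \|(I-P)(\hat B-B_{\rm tr})\|\big\}\le C\Big(\frac1{\sqrt G}+\frac{\sqrt G}{N\varepsilon}\Big).\tag{5}$$

The proof is in Appendix II.

### C. A priori uncertainty bound

We balance the two terms in (5) and take a majority vote over segments.

**Theorem 1.** There are constants $C_2,C_3$, depending only on $\Theta_0$, with the following property. Let $\eta\in(0,1]$ and $T\ge C_3\ell/\eta^2$. Apply the random binary input of amplitude

$$\varepsilon=\frac{C_2\sigma\ell}{T\eta^2}\sqrt{1+\eta^2\log(T/\ell)},\tag{6}$$

which is at most $\sigma$. The data then determine a set $\hat\Theta_T\subseteq\Theta_0$ such that $\mathbb P[\theta_{\rm tr}\in\hat\Theta_T]\ge1-\delta$ and any two elements of $\hat\Theta_T$ are $\eta$-masked.

The proof is in Appendix III. The energy $mT\varepsilon^2$ of this input tends to zero as $T\to\infty$.

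## V. Necessary conditions for targeted exploration

The following bounds hold for all strategies, including those that use feedback.

**Proposition 2.** Suppose that (2) is achieved with energy $E$. Let $\theta,\theta'\in\Theta_0$ satisfy $\|f(\theta)-f(\theta')\|_\infty>2\Delta$, and set $h=\|\theta-\theta'\|$.

(a) If the pair is masked, then $E\ge c\sigma^2\ell/h^2$.

(b) If $h\le1/(4K)$, then $E/\sigma^2+\sqrt{TE}/\sigma\ge c\ell/h^2$.

(c) If $T\ge e^2\ell$, then $E\ge c\sigma^2\ell^2\log(T/\ell)/(Th^2)$.

The proof is in Appendix IV. Part (a) uses Gaussian disturbances in the masking subspace. Part (b) uses jumps whose rate is proportional to the size of the regressor. Part (c) uses a small drift, balanced by large jumps that rarely occur.

## VI. Minimal exploration energy

### A. The characteristic polynomial

**Theorem 2.** Let $\Theta_0$ have an interior point, and let $f(\theta)$ be the coefficient vector of $\det(zI-A)$. There are $c,C,\Delta_0>0$, depending only on $\Theta_0$, such that for all $T\ge T_0$, $\Delta\le\Delta_0$ and $\delta\le1/8$,

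$$c\,\mathcal E\le E^\star(T,\Delta,\delta)\le C\,\mathcal E,\qquad \mathcal E=\sigma^2\min\Big\{\frac{\ell}{\Delta^2},\ \frac{\ell^2}{T\Delta^4}\Big(1+\Delta^2\log_+\frac T\ell\Big)\Big\}.\tag{7}$$

*Proof.* Lemma 1 with $r=c\Delta$ achieves (2) with energy $C\ell/\Delta^2$.

Next, set $\eta=c\Delta$. If $T\ge C_3\ell/\eta^2$, apply Theorem 1 and output $f(\theta)$ for any $\theta\in\hat\Theta_T$. By Lemma 2, this achieves (2). By (6), the energy is at most a constant times the second term in (7). If $T<C_3\ell/\eta^2$, the second term is at least a constant times the first. This proves the upper bound.

For the lower bound, fix an interior point $\theta$ and let $\theta'=\theta+[3\Delta I/n,0]$. The two traces differ by $3\Delta$. For $\Delta_0$ small, Proposition 2(b) gives

$$E^\star\ge c\min\{\ell/\Delta^2,\ \ell^2/(T\Delta^4)\}.$$

This suffices if $T<e^2\ell$. Otherwise, Proposition 2(c) also gives $E^\star\ge c\ell^2\log(T/\ell)/(T\Delta^2)$, and we average the two bounds. ∎

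No separation of the poles is needed. For $\ell/\Delta^2\le T\le\ell e^{1/\Delta^2}$, the theorem says that the *product* of time and minimal energy is of order $\sigma^2\ell^2/\Delta^4$.

### B. General targets

For any continuous target, define

$$\varrho(\Delta)=\inf\big\{\|\theta-\theta'\|:\ \theta,\theta'\in\Theta_0\text{ masked},\ \|f(\theta)-f(\theta')\|_\infty>2\Delta\big\},$$

with $\inf\emptyset=\infty$. Uniform continuity gives $\varrho(\Delta)>0$. Let $2\Delta_{\rm m}$ be the supremum of $\|f(\theta)-f(\theta')\|_\infty$ over masked pairs in $\Theta_0$. Let $2\Delta_{\rm p}$ be its supremum over all pairs in $\Theta_0$.

**Theorem 3.** There are $c,C>0$, depending on $\Theta_0$ but not on $f$, such that the following holds.

(i) For every $T$, we have $E^\star(T,\Delta,\delta)\ge c\sigma^2\ell/\varrho(\Delta)^2$.

(ii) For fixed $f$, $\delta$ and $\Delta'>\Delta$, as $T\to\infty$,

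$$E^\star(T,\Delta',\delta)\le C\sigma^2\ell/\varrho(\Delta)^2+O(\log T/T).$$

(iii) As $T\to\infty$, the minimal energy stays bounded away from zero if $\Delta<\Delta_{\rm m}$. It is of exact order $\log T/T$ if $\Delta_{\rm m}<\Delta<\Delta_{\rm p}$. It equals zero if $\Delta\ge\Delta_{\rm p}$.

*Proof.* Part (i) is Proposition 2(a).

For (ii), write $\varrho=\varrho(\Delta)$. There is $\eta\in(0,1]$ such that every $\eta$-masked pair in $\Theta_0$ at distance at most $\varrho/2$ has target values within $2\Delta'$. Otherwise, compactness of $\Theta_0$ and of the set of projectors yields a $0$-masked pair at distance at most $\varrho/2$ whose target values differ by at least $2\Delta'$. By Lemma 2, this contradicts the definition of $\varrho$.

Apply Theorem 1 during the first $T-T_0$ steps, at level $\delta/2$. This costs $O(\log T/T)$. If $\varrho<\infty$, then also apply Lemma 1 with $r=\min\{1,\varrho/4\}$ at level $\delta/2$, and intersect $\hat\Theta_{T-T_0}$ with the resulting ball. In this case $\varrho\le\operatorname{diam}\Theta_0$, so the additional energy is at most $C\ell/\varrho^2$. Output the midrange of each coordinate of $f$ over the final set. The error is at most $\Delta'$ whenever this set contains $\theta_{\rm tr}$.

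In (iii), the first claim follows from (i). For the second, apply (ii) with an accuracy strictly between $\Delta_{\rm m}$ and $\Delta$, at which $\varrho=\infty$. Proposition 2(c) gives the matching lower bound. For the third, output the midrange of $f$ over $\Theta_0$. ∎

For prior sets with interior, the next result shows that the poles are essentially the only targets that benefit from a longer experiment.

**Theorem 4.** Let $f$ be real-valued and continuously differentiable on a neighborhood of $\Theta_0$. Let $\theta$ be an interior point at which $A$ has distinct eigenvalues, assumed real if $n=2$. Suppose that

$$\nabla f(\theta)\notin\operatorname{span}\{\nabla_\theta\operatorname{tr}A^j:\ j=1,\dots,n\}.$$

Then $E^\star(T,\Delta,\delta)$ is of exact order $\sigma^2\ell/\Delta^2$, uniformly over $T\ge T_0$, $\delta\le1/8$ and sufficiently small $\Delta$. The constants depend on $\Theta_0$ and $f$.

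The proof is in Appendix V. The exception for $n=2$ is necessary. A $2\times2$ matrix with non-real eigenvalues has only trivial real invariant subspaces, so every masked pair then has $A=A'$.

### C. Discussion

*Related results.* The goal in [1] bounds the whole parameter, including $B$. Two models that differ only in $B$ are masked, with $\mathcal V=\mathbb R^n$. For a prior set with interior, Lemma 1 and Proposition 2(a) therefore show that this goal requires energy of order $\sigma^2\ell/\Delta^2$ for small $\Delta$ and every $T\ge T_0$.

It is classical that a stationary, exciting disturbance can make external excitation unnecessary [3]. Poles can also be estimated consistently under nonstationary disturbances, provided that an excitation condition holds [16], [17]. Theorem 2 assumes no excitation from the disturbance. To our knowledge, neither the law (7) nor the characterization by masked pairs has appeared before.

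*Origin of the tools.* With $O_b$ frozen at $I$, recursion (4) is a least-mean-squares update of the kind used for online debiasing in [14]. Replacing the fixed reference by the polar factor makes $M_b$ symmetric, so that one matrix serves on both sides of the estimation error. The analysis of $Z_{b,j}$ follows the worst-case loss bounds for gradient descent in [15]. Describing minimax difficulty by hardest pairs follows [18]. The disturbance in Proposition 2(b) is a subcritical self-exciting process in the spirit of [19].

*Role of the tails.* Suppose that Assumption 1 is weakened to zero conditional mean and conditional covariance at most $\sigma^2I$. Then $E\ge c\sigma^2\ell/h^2$ holds for *every* pair in Proposition 2, as shown at the end of Appendix IV. Under a variance bound alone, time cannot replace energy.

*Limitations.* The constants are not optimized and can be large for weakly controllable or slowly decaying systems. Theorem 1 uses random signs that the disturbance cannot anticipate. We do not prove it for deterministic multi-sine inputs or for noisy state measurements.

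## VII. Examples

*A chain system.* Consider the example of [1],

$$A_{\rm tr}=0.49\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad B_{\rm tr}=0.49\begin{bmatrix}0\\0\\1\end{bmatrix},$$

with a sufficiently small ball around it as prior set. Changing the entry $A_{12}$ produces a masked pair, with $\mathcal V$ spanned by the first unit vector. This entry requires energy of order $\sigma^2\ell/\Delta^2$, however long the experiment is. The characteristic polynomial obeys (7), despite the triple pole.

*Symmetric dynamics.* Suppose that every $A$ in the prior set is symmetric. Transposing the middle term of (3) with $j=1$ gives $\|A-A'\|\le2\eta$. Hence the upper bound in (7) holds for the entire matrix $A$.

*Regularized least squares does not attain the law.* Take $n=m=1$, $A_{\rm tr}=0$ and $B_{\rm tr}=\sigma=1$. Let $w_0,w_1$ be independent random signs, and let $w_k=0$ afterwards. For any input of energy $E\le1$ and any $T\ge3$,

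$$\sum_k\phi_k\phi_k^\top=\operatorname{diag}(2,0)+O(\sqrt E),\qquad \sum_k\phi_kx_{k+1}=[w_0w_1,\,0]^\top+O(\sqrt E).$$

With a fixed regularization $\lambda>0$, the estimated pole thus has error tending to $1/(2+\lambda)$ as $E\to0$, uniformly in $T$. By Theorem 2, the error and the energy can both tend to zero.

## VIII. Conclusion

We determined the trade-off between exploration time and energy for stable, controllable systems under conditionally sub-Gaussian disturbances. For prior sets with interior, the minimal energy for the characteristic polynomial is given by (7) up to constants. For general continuous targets, masked pairs determine the energy that remains necessary in long experiments. Exact constants and deterministic inputs remain open.

## Appendix I: Proof of Lemma 1

Apply $n$ zeros. Then, for $i=1,\dots,m$, apply $\alpha$ times the $i$-th unit vector, followed by $n$ zeros. The Hankel matrix of this input with $n+1$ block rows has full row rank. For a controllable system, this implies that the disturbance-free regressor matrix $[\phi_0,\dots,\phi_{T_0-1}]$ has full row rank [13, Corollary 2]. For zero initial state, its smallest singular value is at least $c\alpha$ on $\Theta_0$, by compactness.

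By (P1), with probability at least $1-\delta$, the initial state and the $T_0$ disturbances have norm at most $C\sqrt\ell$. They perturb the regressor matrix by at most $C\sqrt\ell$. Let $\alpha$ be a sufficiently large multiple of $\sqrt\ell/r$. The smallest singular value then stays above $c\alpha/2$, and the least-squares error is at most $C\sqrt\ell/\alpha\le r$. The energy is $m\alpha^2$. ∎

## Appendix II: Proof of Proposition 1

Write $[A,B]=\theta_{\rm tr}$, and condition on the history before the segment. Let $\mathcal G_b$ be the history up to $x_{3nb}$, excluding $u_{3nb}$. The matrices $M_b,O_b,Y_{b,j},Z_{b,j}$ are $\mathcal G_b$-measurable. Set $\eta_0=G^{-1/2}+G^{1/2}/(N\varepsilon)$.

**Part I: Moments.** Each input and each disturbance is centered given everything drawn before it. Expanding (1) therefore gives

$$\mathbb E[\xi_{b,i}\nu_b^\top\mid\mathcal G_b]=\varepsilon A^i\mathcal C.\tag{8}$$

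Similarly, $e_{b,i,j}=\xi_{b,i+j}-A^j\xi_{b,i}$ has mean zero and second moment at most $C$, given the history up to $\xi_{b,i}$.

Write $x_k=A^kx_0+r_k$. Distinguishing which term is larger gives, for every $s>0$,

$$\|x_k\|^2\mathbf 1\{\|x_k\|>s\}\le4\|A^kx_0\|^2+4\|r_k\|^2\mathbf 1\{\|r_k\|>s/2\}.$$

Take $s^2=G/(n+1)$ and apply (P1) to $r_k$. For $C_1$ large,

$$\sum_b\sum_{i\le n}\mathbb E\|\xi_{b,i}-\tilde\xi_{b,i}\|^2\le CG+CNe^{-cG}\le CG.\tag{9}$$

Together with Lemma 3, this yields

$$\sum_b\mathbb E\|L_b\xi_{b,i}\|^2\le CG,\qquad i=0,\dots,n.\tag{10}$$

**Part II: The excited part.** Let $\gamma_{b,i}^\top$ be row $i$ of $\Gamma_b$, for $i=0,\dots,n$. It is determined by the history up to $\xi_{b,i}$, and it vanishes when $\xi_{b,i}$ is clipped. Hence

$$Q_{b,j}-A^jH_b=\sum_{b'<b}\sum_{i=0}^ne_{b',i,j}\gamma_{b',i}^\top$$

is a martingale with respect to $(\mathcal G_b)$. Its increment in block $b$ has second moment at most $C\,\mathbb E\|\Gamma_b\|_F^2$. Moreover, $Y_{b,j}-A^jM_b=(Q_{b,j}-A^jH_b)O_b^\top$. Doob's inequality and Lemma 3 give

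$$\mathbb E\max_b\|Y_{b,j}-A^jM_b\|_F^2\le C/G.$$

We can thus fix $\kappa$ so that the event $\mathcal A=\{A^j\in\mathcal Z_{b,j}\text{ for all }b,j\}$ has probability at least $19/20$. On $\mathcal A$,

$$\|(A^j-Z_{b,j})M_b\|_F\le2\kappa G^{-1/2}.\tag{11}$$

**Part III: Energy of the subtracted signal.** Fix $j$ and omit it from $Z$ and $\tilde Z$. Conditional Jensen's inequality gives $\mathbb E\|L_bA^j\xi_{b,0}\|^2\le\mathbb E\|L_b\xi_{b,j}\|^2$. Using $M_b=I-L_b$ and (10), we obtain

$$\sum_b\mathbb E\|S_b(A^j)\|^2\le2\sum_b\mathbb E\big[\|L_bA^j\xi_{b,0}\|^2+\|L_bA^jL_b\xi_{b,0}\|^2\big]\le CG.\tag{12}$$

By Lemma 3, the squared operator norm of $S_b$ is at most $n(1+\sqrt n)^2G/(n+1)\le2nG$. Expanding the gradient step therefore gives

$$\|\tilde Z_{b+1}-A^j\|_F^2\le\|Z_b-A^j\|_F^2-\frac{\|S_b(Z_b-A^j)\|^2-\|S_b(A^j)\|^2}{2nG}.$$

Let $\tau$ be the first $b$ with $A^j\notin\mathcal Z_{b,j}$, or $\tau=N$ if there is none. The event $\{b<\tau\}$ belongs to $\mathcal G_b$. For $b<\tau$, the projection does not increase the distance to $A^j$. Telescoping yields

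$$\sum_{b<\tau}\|S_b(Z_b-A^j)\|^2\le2nGa^2+\sum_b\|S_b(A^j)\|^2.$$

Combining this with (9), (12) and $\|Z_b\|_F\le a$, we get

$$\mathbb E\sum_{b<\tau}\|L_bZ_bM_b\xi_{b,0}\|^2\le CG.\tag{13}$$

**Part IV: Correlation with the input.** Let $W_b$ be bounded and $\mathcal G_b$-measurable. By (8), the orthogonality of martingale increments and $\|\nu_b\|^2=nm$,

$$\mathbb E\big\|\varepsilon^{-1}\langle W_b\xi_{b,i}\nu_b^\top\rangle-\langle W_b\rangle A^i\mathcal C\big\|_F^2\le\frac{nm}{N^2\varepsilon^2}\sum_b\mathbb E\|W_b\xi_{b,i}\|^2.\tag{14}$$

We apply (14) to finitely many choices:

- $W_b=L_b$, with $i=0,\dots,n$;
- $W_b=L_bZ_{b,j}M_b\mathbf 1\{b<\tau\}$, with $i=0$, for each $j$ and its stopping time $\tau$;
- $W_b=L_bUL_b$, with $i=0$, for each of the $n^2$ matrix units $U$.

By (10) and (13), each right-hand side is at most $CG/(N\varepsilon)^2$. By Markov's inequality, with probability at least $9/10$, the event $\mathcal A$ occurs and all these deviations are at most $C\eta_0$. We work on this event, where each $\tau$ equals $N$.

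Observe that

$$A^j-Z_{b,j}M_b-FL_b=(A^j-F)L_b+(A^j-Z_{b,j})M_b .$$

By (11) and linearity in $F$, all $F$ with $\|F\|_F\le a$ satisfy

$$\big\|R_j(F)-\langle L_b(A^j-F)L_b\rangle\,\mathcal C\big\|_F\le C\eta_0.\tag{15}$$

In particular, the objective in Step 3 is at most $C\eta_0$ at $F=A^j$, and hence also at $\hat A_j$.

Set $D=A^j-\hat A_j$. The first part of the objective gives $\max_b\|DM_b\|\le C\eta_0$. The second part, together with (15) and $\mathcal C\mathcal C^\top\succeq cI$, gives $\|\langle L_bDL_b\rangle\|\le C\eta_0$. Since $L_bD=L_bDL_b+L_bDM_b$, we conclude that

$$\|D\langle M_b\rangle\|+\|\langle L_b\rangle D\|\le C\eta_0.$$

The first block column in (14), for $W_b=L_b$ and $i=0$, likewise gives $\|\langle L_b\rangle(\hat B-B)\|\le C\eta_0$.

Finally, $\langle M_b\rangle$ is symmetric and has eigenvalues at least $1/2$ on the range of $P$. On the range of $I-P$, the matrix $\langle L_b\rangle=I-\langle M_b\rangle$ has eigenvalues above $1/2$. Inverting on these two subspaces proves (5). ∎

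## Appendix III: Proof of Theorem 1

Divide the experiment into $q=\lceil25\ell\rceil$ segments of $N=\lfloor T/(3nq)\rfloor$ blocks each. For $C_3$ large, $cT/\ell\le N\le T/\ell$. Set

$$G=C_4\big(\eta^{-2}+\log(T/\ell)\big).$$

Choose $C_4$ large, and then $C_2$ large. Then $G\ge C_1\log(eN)$, and the right-hand side of (5) is at most $\eta/2$. With $s=T\eta^2/\ell\ge C_3$, the amplitude (6) is at most $C_2\sqrt{1+s}/s$. Hence $\varepsilon\le1$ once $C_3$ is large.

For segment $i$, let $\hat\Theta^{(i)}$ consist of those $\theta\in\Theta_0$ for which the left-hand side of (5), with $\theta$ in place of $\theta_{\rm tr}$, is at most $\eta/2$. Let $\hat\Theta_T$ consist of the models that lie in more than half of these sets. Any two such models lie in a common $\hat\Theta^{(i)}$, so they are $\eta$-masked.

It remains to prove coverage. Apply (P1) to the stacked initial states of the segments. With probability at least $1-\delta/2$, their squared norms sum to at most $Cq$. For $C_4$ large, at most $q/10$ segments then start with $\|x\|^2>G$.

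Let $I_i$ indicate that segment $i$ starts with $\|x\|^2\le G$ and that $\theta_{\rm tr}\notin\hat\Theta^{(i)}$. By Proposition 1, the conditional mean of $I_i$ is at most $1/10$. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big[\sum_iI_i\ge0.3q\Big]\le e^{-0.08q}\le\delta/2.$$

Thus, with probability at least $1-\delta$, the true model lies in at least $0.6q$ of the sets. ∎

## Appendix IV: Proof of Proposition 2

In each part, we choose admissible disturbances for $\theta$ and for $\theta'$. Let $\mathbb P$ and $\mathbb P'$ be the resulting laws of the data, and let $d_k=(\theta'-\theta)\phi_k$.

The event $\mathcal A=\{\|\hat f-f(\theta)\|_\infty\le\Delta\}$ satisfies $\mathbb P[\mathcal A]\ge1-\delta$ and $\mathbb P'[\mathcal A]\le\delta$. By (P2),

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\log\frac1{4\delta}\ge\frac\ell3.\tag{16}$$

The strategy is the same under both laws, so only the state transitions contribute to the chain rule for the divergence. All expectations below are under $\mathbb P$.

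**Part (a).** Under both models, let $w_k$ be standard Gaussian on $\mathcal V$. Since $d_k\in\mathcal V$, the divergence equals $\frac12\sum_k\mathbb E\|d_k\|^2$.

Let $\bar x_k$ be the disturbance-free response of $\theta$ to the realized inputs. Under $\mathbb P$, we have $x_k-\bar x_k\in\mathcal V$, where $A'-A$ vanishes. Hence

$$\sum_k\|d_k\|^2\le h^2\sum_k(\|\bar x_k\|^2+\|u_k\|^2)\le(K^2+1)h^2E,$$

and (16) gives the claim.

**Part (b).** Let $\mu=1/(2K)$. If $d_k=0$, use $w_k=0$ under both models. Otherwise, let

$$x_{k+1}=\theta\phi_k+\zeta_k\,d_k/\|d_k\|,$$

where the scalar $\zeta_k$ has the following conditional law.

*Case $\|\phi_k\|\le1$.* Set $p=\mu\|\phi_k\|$, so that $\|d_k\|\le p/2$. Under both models, $\zeta_k=0$ with probability $1-p$. The values $\pm1$ have probability $p/2$ each under $\mathbb P$, and probabilities $(p\pm\|d_k\|)/2$ under $\mathbb P'$. Each disturbance is centered and supported on a segment of length two, so it is admissible by Hoeffding's lemma. The conditional divergence is

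$$-\tfrac p2\log\big(1-\|d_k\|^2/p^2\big)\le\|d_k\|^2/p\le h^2\|\phi_k\|/\mu.$$

*Case $\|\phi_k\|>1$.* Let $\zeta_k$ be Gaussian with variance $\mu^2$. Its mean is $0$ under $\mathbb P$ and $\|d_k\|$ under $\mathbb P'$. Both disturbances are admissible, and the conditional divergence is at most $h^2\|\phi_k\|^2/(2\mu^2)$.

In both cases, $\mathbb E[\|w_k\|\mid\mathcal F_k]$ and $\mathbb E[\|w_k\|^2\mid\mathcal F_k]$ are at most $\mu\|\phi_k\|$. Since $\sum_k\|u_k\|\le\sqrt{TE}$, stability gives

$$\sum_k\mathbb E\|\phi_k\|\le(K+1)\sqrt{TE}+K\mu\sum_k\mathbb E\|\phi_k\|.$$

As $K\mu=1/2$, this sum is at most $4K\sqrt{TE}$. Young's convolution inequality then gives

$$\sum_k\mathbb E\|\phi_k\|^2\le C\Big(E+\sum_k\mathbb E\|w_k\|^2\Big)\le C(E+\sqrt{TE}).$$

Thus $\mathrm{KL}(\mathbb P\|\mathbb P')\le Ch^2(E+\sqrt{TE})$, and (16) gives the claim.

**Part (c).** Under $\theta$, let $w_k=0$. Then $\sum_k\|d_k\|^2\le S:=(K^2+1)h^2E$ on every trajectory of $\mathbb P$. Define

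$$p(s)=\begin{cases}s/\sqrt{\log(1/s)},&0<s\le1/e,\\ 1-e^{-6s^2},&s>1/e.\end{cases}$$

Under $\theta'$, let $w_k=(\beta_k-p_k)d_k/p_k$, where $p_k=p(\|d_k\|)$ and $\beta_k$ is conditionally Bernoulli($p_k$). If $d_k=0$, set $w_k=0$ and $p_k=0$.

This disturbance is admissible by (P3). In the first case, $p\le s$ and $(s/p)^2=\log(1/s)\le\log(1/p)$. In the second case, $\bar p=e^{-6s^2}<1/2$ and $(s/p)^2\le4s^2$.

When $\beta_k=0$, we have $x_{k+1}=\theta\phi_k$. So $\theta'$ reproduces the transition of $\theta$ with probability at least $1-p_k$. Set $\vartheta=\sqrt{\ell/T}\le1/e$. Considering $s\le\vartheta$, $\vartheta<s\le1/e$ and $s>1/e$ separately gives

$$-\log(1-p(s))\le\frac{2s}{\sqrt{\log(1/\vartheta)}}+\frac{6s^2}{\vartheta}.$$

By the Cauchy–Schwarz inequality, $\mathbb P'\ge e^{-\Lambda}\mathbb P$ as measures, where

$$\Lambda=2\sqrt{TS/\log(1/\vartheta)}+6S/\vartheta.$$

Evaluating at $\mathcal A$ gives $\Lambda\ge\log((1-\delta)/\delta)\ge\ell/2$. Hence either $S\ge c\ell^2\log(T/\ell)/T$ or $S\ge c\ell\sqrt{\ell/T}$. The second alternative implies the first, because $\log r\le\sqrt r$. This proves (c). ∎

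*Variance bound only.* In part (c), take $p(s)=s^2/(1+s^2)$ instead. The disturbance then has conditional covariance at most $I$, and $-\log(1-p(s))\le s^2$. The same argument gives $S\ge\ell/2$ for every $T$, which is the claim made in Section VI-C.

## Appendix V: Proof of Theorem 4

The upper bound follows from Lemma 1, since $f$ is Lipschitz on a compact neighborhood of $\Theta_0$.

For the lower bound, call $\dot\theta$ a *masked direction* at $\theta_1$ if $\theta_1$ and $\theta_1+t\dot\theta$ are masked for all $t$. It suffices to find an interior point and a masked direction along which $f$ has a nonzero derivative. Proposition 2(a), with $t$ proportional to $\Delta$, then gives the result.

Suppose that no such point and direction exist. Every direction $[0,\dot B]$ is masked, so $\nabla_Bf(\theta)=0$. For $n=1$, this already contradicts the hypothesis.

For $n\ge2$, the eigenvalue assumption provides a splitting $\mathbb R^n=\mathcal V_1\oplus\mathcal V_2$ into nonzero $A$-invariant subspaces. Let $\mathfrak n_i$ be the space of matrices that vanish on $\mathcal V_i$ and have range in $\mathcal V_i$. For $U\in\mathfrak n_i$, we have $U^2=UAU=0$. Therefore

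$$(I+tU)A(I+tU)^{-1}=A+t(UA-AU),$$

and $[UA-AU,0]$ is a masked direction at $\theta$, with subspace $\mathcal V_i$. The same holds after conjugating $A$ and $U$ by any invertible $g$, with subspace $g\mathcal V_i$.

Define $\Psi(g)=f([gAg^{-1},B])$ for $g$ near $I$. By our supposition, $\Psi(g(I+tU))$ is constant for small $t$. For $U_1\in\mathfrak n_1$ and $U_2\in\mathfrak n_2$, it follows that

$$\Psi(I)=\Psi\big((I+tU_1)(I+tU_2)(I-tU_1)(I-tU_2)\big)=\Psi\big(I+t^2(U_1U_2-U_2U_1)+O(t^3)\big).$$

Thus the differential of $\Psi$ at $I$ vanishes on $\mathfrak n_1$, on $\mathfrak n_2$ and on their commutators. Taking matrix units in a basis adapted to the splitting shows that these span all matrices of trace zero. The differential also vanishes on $I$.

Consequently, $\nabla_Af(\theta)$ is orthogonal to $UA-AU$ for every matrix $U$, so it commutes with $A^\top$. Since the eigenvalues are distinct, it is a linear combination of $I,A^\top,\dots,(A^\top)^{n-1}$. These matrices are multiples of the gradients of $\operatorname{tr}A,\dots,\operatorname{tr}A^n$. Together with $\nabla_Bf(\theta)=0$, this contradicts the hypothesis. ∎
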